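# Optimal Intervention Design in Unknown Causal Models with Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Many design problems, cellular reprogramming among them, ask for an intervention that moves a system of $p$ variables to a desired mean. Existing guarantees take the causal graph or its Markov equivalence class as input and exclude latent confounders. Here we show that neither restriction is needed when the optimal intervention is sparse. If it has at most $k$ targets, an active learning strategy finds it from the means of $O((k\log p)^3)$ shift experiments in *every* acyclic structural causal model. The graph may be unknown, dense and deep, and the mechanisms may be nonlinear, confounded and unfaithful. Under bounds on variance, stability and signal strength, $\mathrm{poly}(k,\log p)$ samples suffice in total. A similar result holds for hard or soft perturbations whose effects are unknown. We also prove that $\Omega(k\log(p/k))$ experiments are necessary and that passive designs need $\Omega((p/2k)^{k-1})$. When each experiment may target only $S$ variables, the optimal number of experiments is $\binom pk/\binom Sk$, up to a factor polynomial in $k\log p$.

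## 1 Introduction

A large system can often be steered through a few of its variables. Four transcription factors, out of some twenty thousand genes, turn a fibroblast into a pluripotent stem cell [6]. The difficulty is to find them, since there are $\binom pk$ candidate sets of $k$ targets and each experiment is expensive.

Zhang, Cammarata, Squires, Sapsis and Uhler [1] treat this as an active learning problem. They seek the shift intervention whose post-interventional mean equals a target mean, and they design an acquisition function that uses the causal structure. Their theory assumes a known graph, linear Gaussian mechanisms and no latent confounders, and they pose the removal of each assumption as a direction for future work. The best bound we know of for a partly unknown graph is due to Shiragur, Zhang and Uhler [3]. It needs the Markov equivalence class as input, together with faithfulness, causal sufficiency and noiseless experiments. Supplementary Information D reviews these and other works.

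In all of these approaches, much of the causal model must be learned before the search begins. This leaves a basic question open: can the optimal intervention be found with far less data than it takes to learn the model?

We show that it can, and we remove the three assumptions of [1] together. Our strategy uses only the fact that the variables have *some* causal order, and it never learns that order. Its total sample size is polylogarithmic in $p$, with no restriction on the degree or depth of the graph. Lower bounds then quantify the value of knowing the graph, of choosing experiments actively, and of perturbing many variables at once.

## 2 Problem Setup

Consider an unknown directed acyclic graph (DAG) on the nodes $[p]$, where $p\ge2$. Under a shift intervention $a\in\mathbb R^p$, the observed variables satisfy

$$x_v=f_v(x_{\mathrm{pa}(v)},\omega)+a_v,\qquad v\in[p]. \tag{1}$$

The functions $f_v$ and the law of the exogenous variable $\omega$ are unknown and arbitrary, provided that the mean $\mu(a)$ of $x$ exists. All equations share $\omega$, so any latent confounding is allowed. We fix a topological order $\prec$ for the analysis. The words "first" and "before" refer to this order.

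Given a target mean $\mu^*$, define the *demand map*

$$G(a)=a+\mu^*-\mu(a). \tag{2}$$

Its coordinate $G_v(a)$ is the shift that node $v$ would need in order to reach $\mu_v^*$, given the shifts applied upstream. By Eq. (1), $G$ is *triangular*: $G_v(a)$ depends only on the coordinates of $a$ before $v$. It therefore has a unique fixed point $a^*$, which is the unique solution of $\mu(a)=\mu^*$ (cf. [2, Lemma 1]). We call $T=\mathrm{supp}(a^*)$ the set of *targets*, and we assume that a bound $|T|\le k$ is known, with $1\le k\le p$.

An *experiment* applies one intervention. With *exact means* it returns $\mu(a)$, and with *finite samples* it returns independent draws of $x$. For $U\subseteq[p]$, we write $y_U$ for the vector $y$ with its coordinates outside $U$ set to zero.

There are two baselines with exact means. If $\prec$ is known, repeatedly correcting the first mismatched node finds $a^*$ in $k$ experiments; this is the upstream search of [2]. If $\prec$ is unknown, the iteration $a\leftarrow G(a)$ finds $a^*$ in at most $p$ experiments (cf. [5]).

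## 3 Design of the Search Strategy

The iteration $a\leftarrow G(a)$ is slow because it also shifts nodes that are only downstream of a target. These false shifts corrupt the demands of all later nodes, and an iteration may remove just one of them.

The *first* false shift is informative, however. Every shifted node before it is a true target, so anything that changes its demand is a true target. We cannot tell which false shift is first. We therefore let every withdrawn shift pass a weight to a node that was seen to influence it.

For this to help, the receiving target must not already be much heavier than the donor. We arrange this by rebuilding the intervention at each step, with the heavy nodes first. A shift that was still demanded when its turn came can be withdrawn only because of nodes switched on at that time or later, and these can be traced back to a light node. Each withdrawal of the first false shift then has a good chance of multiplying the weight of a true target by $3/2$. The total weight stays polynomial in $p$, so this can happen only $O(k\log p)$ times.

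The algorithm uses estimates $\hat G$ with $\|\hat G(a)-G(a)\|_\infty\le\eta$, and a threshold $\theta$. On a first reading one may take $\eta=\theta=0$. With $\lambda=\lceil\log_2p\rceil$, set

$$N=100k\lambda,\quad W=Np,\quad R=\lceil k\log_2W\rceil+k,\quad L=4\lambda+8,\quad \tau_t=\big(2N+6k(R-t)\big)\eta .$$

**Algorithm 1.** Start with the proposal $y=0$ and weights $w_v=1$. For each *step* $s=1,\dots,N$, do the following.

1. **Sweep.** Give each node the release time $e(v)=\lceil k\log_2(W/w_v)\rceil$. Let $U_0=\emptyset$. In *round* $t=0,\dots,R-1$, measure $\hat G(y_{U_t})$ and set
$$D_t=\{v\in\mathrm{supp}(y)\setminus U_t:\ e(v)\le t,\ |\hat G_v(y_{U_t})-y_v|\le\tau_t\},\qquad U_{t+1}=U_t\cup D_t .$$
Let $z=y_{U_R}$ and measure $g=\hat G(z)$.

2. **Probe.** For each $u\in U_R$, independently draw a uniform label $\xi_u\in(0,1)$ and a uniform code $c(u)\in\{0,1\}^L$. The *bucket* of $u$ is $h(u)=\lceil8k\xi_u\rceil$. For all $t<R$, $m\in[8k]$ and $b\in[L]$, measure $\hat G(y_U)$ at
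$$U=U_t\cup\{u\in D_t:h(u)<m\}\cup\{u\in D_t:h(u)=m,\ c_b(u)=1\}.$$
For $u\in D_t$ and $v\ne u$, split the $L$ values of $\hat G_v$ obtained for $(t,h(u))$ into two groups according to the bit $c_b(u)$. Draw an *arrow* $u\to v$ if both groups are nonempty and every value in one exceeds every value in the other by more than $2\eta$.

3. **Update.** A node $v\in U_R$ is *kept* if $|g_v-y_v|\le2s\eta$, and is *refuted* otherwise.
   - Each refuted $v$ selects a node of least weight among the other nodes that have a path of arrows to $v$, if there are any.
   - All refuted nodes are reset to weight $1$. Then the old weight of each is added to the node it selected, and the arrows are discarded.
   - Every node that is not kept, including those outside $U_R$, gets $y_v=g_v$ if $|g_v|>\theta$, and $y_v=0$ otherwise.

Return the last $z$.

### 3.1 Allowing Perturbations of Unknown Effect

An experimenter can often switch a perturbation on or off without knowing what it does. In that case we define the demand of $v$ by switching off the perturbation at $v$ and checking whether the mean of $x_v$ is wrong. Switching off random groups of nodes performs this check for all $v$ in $O(k\log p)$ experiments. Algorithm 1 then applies unchanged.

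### 3.2 Theoretical Results

The table gives the worst-case number of shift experiments with exact means, for $p\ge4k$. Formal statements, including the finite-sample guarantees, are in *Methods*.

| Setting | Number of experiments |
|---|---|
| Known graph (baseline) | at most $k$ |
| Unknown graph, active design | between $\Omega(k\log(p/k))$ and $O((k\log p)^3)$ |
| Unknown graph, passive design | at least $\frac14(p/2k)^{k-1}$ |
| Unknown graph, active design, at most $S$ shifts per experiment | $\binom pk/\binom Sk$, within a factor $O((k\log p)^3)$ |

Knowing the graph thus saves only a factor polynomial in $k\log p$. Giving up either active design or large experiments forces a nearly exhaustive search.

## 4 Applications

### 4.1 Linear Gaussian Models

In the model $x=Bx+a+\epsilon$ of [1], the variances do not depend on $a$, and the stability constant $\kappa$ of Theorem 1 is always finite. We may take $\kappa=1$ if each row of $B$ has $\ell_1$ norm at most one. For fixed $\kappa$ and signal-to-noise ratio, the strategy records $p\cdot\mathrm{poly}(k,\log p)$ numbers, although the model may have $p(p-1)/2$ unknown edge weights. With exact means, linearity removes the dependence on $p$ altogether: $k(k+3)/2$ experiments suffice (Proposition 2).

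### 4.2 Genetic Perturbations

The melanoma study in [1] models each knockout as a downward shift of a prescribed size. It reports that active learning loses its advantage for *MYC*, where that model is wrong. Theorem 2 needs no model of the perturbations. Each true target must change its own mean, in either direction, and the other perturbations may be ineffective. The theorem does require multi-target experiments, which are scarce in that dataset, and we report no empirical results.

## 5 Discussion

We have shown that acyclicity and sparsity make optimal intervention design tractable, without a known graph, linearity, faithfulness or causal sufficiency.

Several limitations remain. First, the upper and lower bounds are polynomially related but do not match. The constants are large, so Algorithm 1 improves on the $p$-experiment baseline only for very large $p$. Second, our experiments may perturb most of the variables and are not confined to the unit sphere as in [1]. Theorem 3(c) shows that this is unavoidable without further assumptions. Third, we assume that a sparse intervention attains the target mean, and the finite-sample results need a minimum signal strength. It remains open how to compete with the best sparse intervention when none is close to the target, and how to handle feedback loops.

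## Methods

### Guarantee for a Triangular Map

Let $\Gamma=4N+12kR+10k=O(k^2\log p)$. The errors of $\hat G$ may be adversarial and may depend on everything that has happened so far.

**Proposition 1.** *Let $G$ be triangular, let $T\subseteq[p]$ with $|T|\le k$, and let $\theta\ge\Gamma\eta\ge0$. Assume the following margin condition: whenever $a$ is supported in $T$ and $|G_r(a)-a_r|\le2N\eta$ for all $r\in T$ before a node $v$, we have*

$$|G_v(a)|\le\theta/2\ \text{ if }v\notin T,\qquad |G_v(a)|>2\theta\ \text{ if }v\in T. \tag{3}$$

*Then Algorithm 1 takes $N(R+1+8kRL)=O((k\log p)^3)$ measurements and polynomially many arithmetic operations. With probability at least $1-p^{-12}$, its output satisfies $\mathrm{supp}(z)=T$ and $|G_r(z)-z_r|\le2N\eta$ for all $r\in T$.*

The proof is in Supplementary Information A.

### Sample Complexity

We say that the model is *$\kappa$-stable*, for $\kappa\ge1$, if for every node $v$ and every $a$ supported in $T$,

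$$|G_v(a)-a_v^*|\le\kappa\max_{r\in T,\ r\prec v}|\mu_r(a)-\mu^*_r|, \tag{4}$$

where an empty maximum is zero. This bounds the amplification of errors at the true targets only. The response to shifts at other nodes is unrestricted.

**Theorem 1 (shift interventions).** *Consider any model of the form (1) whose optimal intervention has at most $k$ targets. Using $O((k\log p)^3)$ experiments, Algorithm 1 achieves the following with probability at least $1-p^{-3}$.*

*(a) With exact means, it returns $a^*$.*

*(b) Suppose that $\mathrm{Var}(x_v)\le\sigma^2$ for all nodes and interventions, that the model is $\kappa$-stable, and that $|a_r^*|\ge\varepsilon>0$ for $r\in T$, with $\sigma,\kappa,\varepsilon$ known. With*
$$O\big((1+\kappa^2\sigma^2/\varepsilon^2)\,k^4\log^3p\big)$$
*samples per experiment, it returns $z$ with $\mathrm{supp}(z)=T$, $\|z-a^*\|_\infty\le\varepsilon$ and $\|\mu(z)-\mu^*\|_\infty\le\varepsilon$.*

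For the next result, each node $v$ has one available perturbation. It replaces $f_v$ by another unknown function of $(x_{\mathrm{pa}(v)},\omega)$, so it may be hard or soft. An experiment perturbs a set $U$ of nodes, and $\mu[U]$ denotes the resulting mean. No stability or continuity is assumed.

**Theorem 2 (unknown perturbations).** *Suppose that $\mu^*=\mu[T]$ with $|T|\le k$, that all variances are at most $\sigma^2$, and that*
$$\big|\mu_r[T]-\mu_r[T\setminus\{r\}]\big|\ge\gamma>0\qquad\text{for all }r\in T,$$
*with $\sigma,\gamma$ known. Then $T$ can be found with probability at least $1-p^{-3}$, using $O((k\log p)^4)$ experiments with $O((1+\sigma^2/\gamma^2)k^4\log^3p)$ samples each.*

**Proposition 2 (linear models).** *If $\mu$ is affine and means are exact, then $k(k+3)/2$ shift experiments determine $a^*$ with probability one.*

These three results are proved in Supplementary Information B.

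### Lower Bounds

**Theorem 3.** *Let $p\ge4k$ and $H=\lfloor\log_2(p/k)\rfloor$. Suppose that a randomized strategy uses at most $Q$ shift experiments and finds $T$ with probability at least $1/2$ in every noiseless, $4$-stable model in which $a^*\in\{0,1\}^p$ has $k$ targets.*

*(a) Always, $Q\ge kH/8-1$.*

*(b) If the experiments are chosen in advance, then $Q\ge\frac14(p/2k)^{k-1}$.*

*(c) If each experiment shifts at most $S$ nodes, where $k\le S\le p$, then $Q\ge\frac12\binom pk/\binom Sk-1$. The same bound holds if instead $\|a\|_2^2\le S/4$ in every experiment.*

*Conversely, in any model with exact means, $O\big((k\log p)^3\binom pk/\binom Sk\big)$ experiments that each shift at most $S$ nodes find $a^*$ with probability at least $1/2$.*

The proof is in Supplementary Information C. Unit shifts are perturbations with $\gamma=1$, so the lower bounds also apply in the setting of Theorem 2.

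# Supplementary Information

## A Proofs for the Search Strategy

We work under the hypotheses of Proposition 1. Two facts follow directly from the update rule:

- Every nonzero proposal satisfies $|y_v|>\theta$.
- All weights are at least $1$, and their sum grows by at most $p$ per step. The sum is therefore at most $W$ at the start of each step, and at most $2W$ at the end. In particular, $0\le e(v)\le R-k$.

Call a node $u$ *$s$-settled in a vector $a$* if either

- $u\notin T$ and $a_u=0$, or
- $u\in T$, $a_u\ne0$ and $|G_u(a)-a_u|\le(2s-1)\eta$.

This property depends only on the coordinates of $a$ up to and including $u$. The *frontier* $v_s$ is the first node that is not $s$-settled in the vector $z$ of step $s$. If there is none, we put $v_s=\infty$. Let $P_s$ be the set of targets before $v_s$. Since $U_R=\mathrm{supp}(z)$,

$$U_R\cap\{u:u\prec v_s\}=P_s. \tag{5}$$

### A.1 The frontier advances

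**Lemma 1.** *In step $s$, every node of $P_s$ is kept. If $v_s$ is a node outside $T$, it is refuted. For $s<N$, either $v_{s+1}\succ v_s$ or $v_s=v_{s+1}=\infty$.*

*Proof.* We first show that the sweep preserves settled initial segments. Suppose that all nodes of an initial segment $I$ of the order are $s$-settled in the proposal $y$ at the start of step $s$. Let $r_1\prec\dots\prec r_j$ be the targets in $I$. Put $t=R-k+i-1$, and assume inductively that $r_1,\dots,r_{i-1}\in U_t$. Then $y_{U_t}=y$ before $r_i$, so
$$|\hat G_{r_i}(y_{U_t})-y_{r_i}|\le2s\eta\le\tau_t .$$
As $e(r_i)\le t$, we get $r_i\in U_{t+1}$. Hence $z=y$ on $I$, and all nodes of $I$ are $s$-settled in $z$.

Next let $y'$ be the proposal after the update in step $s$. The vectors $z$ and $z_T$ agree before $v_s$, so the margin condition applies to $z_T$ at every node $u\preceq v_s$. For these nodes,

$$|g_u|\le\theta/2+\eta\le\theta\ \text{ if }u\notin T,\qquad |g_u|>2\theta-\eta\ge\theta\ \text{ if }u\in T. \tag{6}$$

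A non-target before $v_s$ lies outside $U_R$, and it gets proposal $0$ by Eq. (6). A node $r\in P_s$ has $|g_r-y_r|\le2s\eta$, and it is kept. Thus $y'=z$ before $v_s$.

Suppose that $v=v_s$ is a node. There are two cases.

- If $v\in T$, then either it is kept or it gets $y'_v=g_v$. In both cases $y_v'\ne0$ and $|G_v(y')-y'_v|\le(2s+1)\eta$.
- If $v\notin T$, then $z_v\ne0$, so $v\in U_R$ and $|y_v|>\theta$. By Eq. (6), $|g_v-y_v|>\theta/2-\eta\ge2N\eta$. So $v$ is refuted, and $y'_v=0$.

All nodes $u\preceq v_s$ are therefore $(s+1)$-settled in $y'$. Applying the first paragraph to step $s+1$ completes the proof. ∎

### A.2 A false shift promotes a true target

**Lemma 2.** *Condition on the history through the sweep of step $s$, and suppose that $v=v_s$ is a node outside $T$. With probability at least $1/2$ over the labels and codes, and for all admissible measurement errors, $v$ selects a node $u\in P_s$ with $w_u<2w_v$.*

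*Proof.* Write $P=P_s$ and $m_t=|D_t\cap P|$, so that $\sum_tm_t\le k$. By Eq. (5) and triangularity,

$$G_u(y_U)=G_u(y_{U\cap P})\qquad\text{for all }u\in P\cup\{v\}\text{ and }U\subseteq U_R. \tag{7}$$

We proceed in four parts.

*(i) Arrows into $P\cup\{v\}$ come from $P$.* Fix $u\in P\cup\{v\}$ and $u'\in U_R\setminus P$. Condition on all labels and on all codes except $c(u')$. By Eq. (7), this fixes the $L$ exact values of $G_u$ in the probes for the round and bucket of $u'$. An arrow $u'\to u$ forces the exact values with bit $1$ to lie all strictly above, or all strictly below, those with bit $0$. At most $2L$ codes have this property. Since $L\le2^{L/2}$, the probability that any pair $(u',u)$ admits such an arrow is at most
$$p^2\cdot2L\,2^{-L}\le2p^2\,2^{-L/2}\le1/8 .$$

*(ii) Active rounds.* For $u\in P\cup\{v\}$, call the pair $(u,t)$ *active* if
$$|G_u(y_{U_{t+1}})-G_u(y_{U_t})|>4m_t\eta .$$
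By Eq. (7), this implies $m_t\ge1$. We identify two kinds of active pairs.

First, $v\in D_{t'}$ for some $t'\ge e(v)$, and hence $|G_v(y_{U_{t'}})|>\theta-\tau_0-\eta$. On the other hand, $|G_v(y_{U_R})|\le\theta/2$ by the margin condition. These two values differ by more than $\theta/2-\tau_0-\eta\ge4k\eta$. By telescoping, $(v,t_0)$ is active for some $t_0\ge e(v)$. Fix such a $t_0$.

Second, suppose that $u\in D_t\cap P$ and $t>e(u)$. Then $u$ failed the test in round $t-1$ and passed it in round $t$. Its exact demand therefore changed by more than $\tau_{t-1}-\tau_t-2\eta\ge4k\eta$, so $(u,t-1)$ is active.

*(iii) An active pair is likely to give an arrow.* Let $(u,t)$ be active. Add the nodes of $D_t\cap P$ to $U_t$ one at a time, in increasing order of their labels. By Eq. (7), some addition changes $G_u$ by more than $4\eta$. Call the first node $q$ that does so the *pivot* of $(u,t)$.

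Suppose that no other node of $D_t\cap P$ shares the bucket of $q$, and that $c(q)$ is not constant. In the probes for $(t,h(q))$, the exact value of $G_u$ is then its value just before or just after the addition of $q$, according to the bit $c_b(q)$. The two groups of estimates are separated by more than $2\eta$, so the arrow $q\to u$ is drawn.

The rank of the pivot depends only on the relative order of the $m_t$ labels, and this order is independent of their order statistics. Each spacing between consecutive order statistics is below $1/(8k)$ with probability $1-(1-\frac1{8k})^{m_t}\le m_t/(8k)$. The pivot has at most two neighbors, so it shares its bucket with another node of $D_t\cap P$ with probability at most $m_t/(4k)$. The probability that any node of $P$ has a constant code is at most $k2^{1-L}\le1/8$.

*(iv) Tracing back to a light target.* Start from the active pair $(u_0,t_0)=(v,t_0)$. Given an active pair $(u_j,t_j)$, let $u_{j+1}\in D_{t_j}\cap P$ be its pivot. Stop if $e(u_{j+1})=t_j$. Otherwise put $t_{j+1}=t_j-1$; the pair $(u_{j+1},t_{j+1})$ is active by (ii).

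The nodes $u_1,u_2,\dots$ lie in different sets $D_t\cap P$, so the construction stops at some $u_J$ with $J\le k$. Therefore
$$k\log_2(W/w_{u_J})+1>e(u_J)=t_0-J+1\ge k\log_2(W/w_v)-k+1,$$
which gives $w_{u_J}<2w_v$.

Each round is visited at most once. Whether it is visited, and with which node, depends only on labels from later rounds, and these are independent of its own labels. By (iii), all the arrows $u_J\to\dots\to u_1\to v$ are drawn, except with probability at most $\sum_tm_t/(4k)+1/8\le3/8$.

Combining this with (i), the following holds with probability at least $1/2$: every other node with a path to $v$ lies in $P$, and one of these nodes has weight below $2w_v$. The events used depend only on labels, codes and exact values of $G$, so they do not depend on the errors in the probes. ∎

### A.3 Proof of Proposition 1

Call step $s$ *productive* if $v_s=\infty$, if $v_s\in T$, or if the conclusion of Lemma 2 holds. Given the past, each step is productive with probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $N/4=25k\lambda$ steps are productive, except with probability $e^{-N/8}\le p^{-12}$.

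Suppose that $v_N\ne\infty$. By Lemma 1, the frontiers form a strictly increasing sequence of nodes, so $v_s\in T$ in at most $k$ steps. In every other productive step, the weight of some node of $P_s$ grows by a factor greater than $3/2$. Once a target belongs to $P_s$, it is kept in all later steps and its weight never decreases. Since weights lie in $[1,2W]$ and $2W\le200p^3$, the number of productive steps is at most
$$k+k\log_{3/2}(200p^3)<20k\lambda .$$

Hence $v_N=\infty$ with probability at least $1-p^{-12}$, which gives the stated property of the output. The bounds on measurements and arithmetic operations follow from the description of the algorithm. ∎

## B Proofs of the Sample Complexity Bounds

**Estimating means.** We use the standard median of means. Average groups of $\max\{1,\lceil4\sigma^2/\rho^2\rceil\}$ samples, and take the median of $\lceil8\ln(1/\delta)\rceil$ such averages. By the inequalities of Chebyshev and Hoeffding, the error exceeds $\rho$ with probability at most $\delta$.

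The number of experiments below is polynomial in $p$, and each uses fresh samples. Thus $O((1+\sigma^2/\rho^2)\log p)$ samples per experiment make all estimates $\rho$-accurate, except with probability $p^{-5}$. To apply Proposition 1, we analyze the run in which each estimate is clipped to within $\rho$ of the truth. This run coincides with the actual one except with that probability.

**Proof of Theorem 1.** (a) Take $\eta=\theta=0$. Suppose that $a$ is supported in $T$ and $G_r(a)=a_r$ for all targets before $v$. Induction along $\prec$ gives $a=a^*$ before $v$, and so $G_v(a)=a_v^*$. This proves the margin condition. The same induction shows that the output in Proposition 1 equals $a^*$.

(b) Take $\theta=\varepsilon/3$ and $\rho=\eta=\theta/(\kappa\Gamma)$. Recall that $\mu(a)-\mu^*=a-G(a)$. Under the hypothesis of the margin condition, Eq. (4) gives
$$|G_v(a)-a_v^*|\le2N\kappa\eta\le\theta/2 .$$
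Since $|a_r^*|\ge3\theta$ on $T$, Eq. (3) follows.

Proposition 1 now gives $\mathrm{supp}(z)=T$ and $|G_r(z)-z_r|\le2N\eta$ on $T$. The displayed bound therefore holds for $a=z$ at every node. It follows that $\|\mu(z)-\mu^*\|_\infty\le\theta/2$ and $\|z-a^*\|_\infty\le\theta$. The sample bound follows from $\Gamma=O(k^2\log p)$. ∎

**Remark (the stability constant).** Suppose that $|G_v(a)-a_v^*|\le K\max_{r\prec v}|a_r-a_r^*|$ for all $v$ and all $a$ supported in $T$. This holds for some $K$ in every linear model. Since $|a_r-a^*_r|\le|\mu_r(a)-\mu_r^*|+|G_r(a)-a_r^*|$, induction over the targets gives Eq. (4) with $\kappa=\max\{1,K+\dots+K^k\}$.

In a linear model, put $\Delta=\mu(a)-\mu^*$. Then $G_v(a)-a^*_v=-(B\Delta)_v$ for all $v$, and $\Delta_v=(B\Delta)_v$ for $v\notin T$. If the rows of $B$ have $\ell_1$ norm at most one, induction along $\prec$ gives $\kappa=1$.

**Proof of Theorem 2.** Draw $J=16\lambda+1$ independent uniform maps $[p]\to[8k]$. Let $C_j(v)$ be the set of nodes with the same image as $v$ under the $j$th map. This set contains a target other than $v$ with probability at most $1/8$. By Hoeffding's inequality, except with probability $pe^{-9J/32}\le p^{-5}$, every $v$ satisfies $C_j(v)\cap T\subseteq\{v\}$ for a majority of $j$. Condition on such maps.

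For $a\in\mathbb R^p$, let $U(a)=\{u:a_u>1/2\}$ and define
$$G_v(a)=\min\Big\{1,\ \gamma^{-1}\operatorname*{median}_{j\le J}\big|\mu_v[U(a)\setminus C_j(v)]-\mu_v^*\big|\Big\}.$$
The mean $\mu_v[U]$ depends only on the nodes of $U$ up to and including $v$, and $v\in C_j(v)$. So $G$ is triangular. One evaluation of $G$ takes at most $8kJ$ experiments, and means that are accurate to $\rho=\gamma\eta$ give $G$ to accuracy $\eta$.

If $U(a)$ agrees with $T$ before $v$, then a majority of the terms in the median equal $|\mu_v[T\setminus\{v\}]-\mu_v[T]|$. In that case $G_v(a)=1$ for $v\in T$, and $G_v(a)=0$ for $v\notin T$.

Take $\theta=1/3$ and $\eta=1/(3\Gamma)$, so that $2N\eta\le1/6$. Under the hypothesis of the margin condition, induction over the targets $r\prec v$ gives $G_r(a)=1$ and $a_r\ge5/6$. Thus $U(a)$ agrees with $T$ before $v$, and Eq. (3) holds. Proposition 1 gives $\mathrm{supp}(z)=T$ within the stated budget. ∎

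**Proof of Proposition 2.** Write $G(a)=G(0)+Ca$, where $C$ is strictly triangular in the order $\prec$. Let $r_j$ be the $j$th target, with $r_j=\infty$ for $j>|T|$. Phase $j$ starts from a vector $z$ that agrees with $a^*$ before $r_j$. Phase $1$ starts from $z=0$.

Measure $G(z)$, and let $V$ be its support. Since $G(z)$ agrees with $a^*$ up to and including $r_j$, the targets up to $r_j$ form an initial segment of $V$. Their rows in $C_{V,V}$ have at most $j-1$ nonzero entries.

Now measure $G$ at $j$ independent standard Gaussian vectors supported on $V$, which form the rows of a matrix $Z$. As $G(0)$ is known from phase $1$, this gives $Zc$ for each row $c$ of $C_{V,V}$. Fix $I\subseteq V$ with $|I|\le j-1$. Almost surely the columns $Z_I$ are linearly independent, and $Zc$ lies in their span only if $c$ is supported in $I$. Checking all such $I$ therefore identifies the set $V'$ of rows with at most $j-1$ nonzero entries, and recovers those rows.

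Compute the vector $z'$ supported in $V'$ that satisfies $z'_v=G_v(z')$ for $v\in V'$. Every target before $r_{j+1}$ lies in $V'$, so induction along $\prec$ gives $z'=a^*$ before $r_{j+1}$. After phase $k$ we have $a^*$, at a cost of $\sum_{j\le k}(j+1)=k(k+3)/2$ experiments. ∎

## C Proofs of the Lower Bounds

Every triangular map $G$ is the demand map of a noiseless model with $\mu^*=0$. To see this, define $\alpha_v(x)=x_v+G_v(\alpha(x))$ recursively along $\prec$, and put $f_v(x)=-G_v(\alpha(x))$. The solution of Eq. (1) then satisfies $\alpha(x)=a$ and $x=a-G(a)$. It therefore suffices to construct random maps $G$. By averaging, we may assume that the strategy is deterministic.

Let $\psi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between.

### C.1 A tournament model

Form $k$ disjoint blocks $X_1,\dots,X_k$ of $2^H$ nodes each, and set $G_v=0$ on all remaining nodes. The nodes of each block are the leaves of a complete binary tree. At every internal vertex, an independent fair coin names one child as the *winner*. The *champion* of a subtree $X$ is the leaf reached from its root by following winners. Let $\psi_X(a)$ be $\psi$ applied to the $\ell_\infty$ distance, over the leaves of $X$, between $a$ and the indicator of that champion.

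For $v\in X_j$, define $G_v(a)$ as the minimum of $1$ and the following numbers:

- $\psi_{X_i}(a)$ for each $i<j$;
- $1-\psi_X(a)$ for each winning subtree $X$ whose sibling contains $v$.

Order the blocks by index, and place each winning subtree before its sibling. Then $G$ is triangular. Its fixed point is the indicator of the $k$ block champions, because every other leaf lies in the sibling of a winning subtree that contains its block's champion.

For stability, suppose that $a$ is supported in $T$. If the maximum in Eq. (4) is at most $1/4$, induction over the targets shows that the left side is $0$. Otherwise the left side is at most $1$. So the model is $4$-stable.

**Proof of Theorem 3(a).** For an experiment $a$, call a leaf $v$ *on* if $a_v>1/2$. Call a block *solved* if its champion is its only on leaf. Call an internal vertex *exposed* if one of its child subtrees has exactly one on leaf.

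We give the strategy extra information. After each experiment we reveal the coins of all exposed vertices in $X_1$. These coins determine whether $X_1$ is solved. If it is, we do the same for $X_2$, and so on.

The revealed coins determine $G(a)$. Indeed, $\psi_X(a)>0$ requires $X$ to have exactly one on leaf. In that case the parent of $X$ and all internal vertices on the path from $X$ to that leaf are exposed. After the first unsolved block, $G$ vanishes. The choice of coins to reveal depends only on coins already revealed, so the other coins remain independent and fair.

We claim that each experiment reveals, in expectation, at most $4$ new coins on the $k$ paths from the block roots to their champions. Walk down these paths in block order. The *load* of the current subtree is its number of on leaves, capped at $2$. Stop at the end of the first block within which the load drops. That block is unsolved, so the walk meets every newly revealed coin on the champion paths. The walk sees at most two drops.

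Every exposed vertex has a child of smaller load. At an exposed vertex whose coin was previously unknown, the load therefore drops with conditional probability at least $1/2$. The expected number of such vertices on the walk is thus at most $4$, which proves the claim.

Treat the indicator of the strategy's output as one more experiment. If the output is correct, all $kH$ coins on the champion paths have then been revealed. Hence $kH/2\le4(Q+1)$. ∎

**Proof of Theorem 3(b).** A fixed experiment solves all of $X_1,\dots,X_{k-1}$ with probability at most $2^{-H(k-1)}$. If no experiment does so, the responses do not depend on the coins of $X_k$. Its champion is then guessed with probability at most $2^{-H}\le1/4$. Thus $Q\,2^{-H(k-1)}\ge1/4$, and the claim follows from $2^H\ge p/(2k)$. ∎

### C.2 Experiments with few targets

**Proof of Theorem 3(c).** Choose $T$ uniformly among the sets of size $k$, and place it first in the order. Define
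$$G_r=1\ \ (r\in T),\qquad G_v(a)=1-\psi\Big(\max_{r\in T}|a_r-1|\Big)\ \ (v\notin T).$$
The fixed point is the indicator of $T$, and the model is $4$-stable by the argument above. Unless $a_r>1/2$ for all $r\in T$, every coordinate of $G(a)$ equals $1$.

Run the strategy against these constant answers. Under either constraint, each of its experiments has at most $S$ coordinates above $1/2$. So the actual run differs from this one for at most $Q\binom Sk$ choices of $T$. Among the other choices, the strategy succeeds for at most one. Hence $Q\binom Sk+1\ge\frac12\binom pk$. ∎

**Proof of the converse.** Choose a uniformly random set of $S$ nodes, and replace the coordinates of $G$ outside it by zero. Run Algorithm 1 on this map with $\eta=\theta=0$; it shifts only nodes in the chosen set. Check its output with one more experiment.

The set contains $T$ with probability at least $\binom Sk/\binom pk$. In that case the modified map is triangular with fixed point $a^*$, and the algorithm succeeds with probability at least $7/8$. After $\lceil2\binom pk/\binom Sk\rceil$ independent trials, the failure probability is at most $e^{-7/4}<1/2$. ∎

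## D Related Works

**Causal Mean Matching.** Zhang, Squires and Uhler [2] introduced the problem for noiseless experiments and a known Markov equivalence class. They list latent confounders and finite samples among their open directions. In the same setting, Shiragur, Zhang and Uhler [3] use $O(k\log p\log q)$ single-node interventions in expectation, where $q$ is the size of the largest clique. When its assumptions hold, that bound is smaller than ours and uses smaller experiments. Theorem 3(c) shows that single-node interventions cannot succeed efficiently in our setting. The analysis in [1] gives a mutual information bound and a consistency result for a known linear Gaussian graph, but no bound on the number of samples.

**Structure Learning and Target Estimation.** With causal sufficiency and faithfulness, $O(\log p)$ large experiments identify a DAG [9], given exact conditional independence information in each. Mazaheri, Zhang and Uhler [4] allow path cancellation and use $O(p^2)$ hard interventions, still under causal sufficiency. Varici et al. [11] estimate intervention targets from the precision matrices of linear models. Mueller et al. [12] optimize sparse shifts for a scalar outcome. Fariha, Nath and Meliou [10] locate root causes by adaptive group testing. Group testing does not apply directly here, since a superset of the right perturbations generally misses the target mean.

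**Triangular Systems and Borrowed Techniques.** Boolean triangular maps arise as decomposable unique sink orientations. Weber and Widmer [5] show that, without sparsity, deterministic algorithms need $p$ queries even for linear maps over $\mathbb F_2$. They obtain $O(\log^2p)$ queries for transitive closures of forests. Our probes use binary codes to identify many ancestors in parallel, as in [5, 9], and isolate targets by random hashing, as in color-coding [8]. The count of weight increases follows the analysis of Winnow [7]. To our knowledge, the new ingredient is the weight-ordered sweep, which lets the first false shift promote a true target in an otherwise arbitrary nonlinear system.
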